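# The Cost of Extending Belief Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Weydert's cumulative measures combine real probabilities with ranks. They can always be extended from a set algebra to the power set, provided that new ranks may be added. We determine, in ZFC, how many may be needed. Let $\kappa$ be the (infinite) number of worlds and $\mathfrak c=2^{\aleph_0}$.

• For a measure with fewer than $\mathfrak c$ ranks, the least number of new ranks is either $0$ or lies between $\mathfrak c$ and $2^\kappa$. Each of these cardinals occurs for a measure with two ranks, and a single new proposition can force $2^\kappa$ ranks.

• A fair lottery defined on all sets of worlds needs exactly $\max(\kappa,\mathfrak c)$ ranks, and exactly $\kappa^{\aleph_0}$ if its ranks must be well-founded.

The lower bounds hold for extensions into arbitrary valuation algebras with $1+1\neq1$, including ordered fields. We deduce that, up to values above $1$, only four valuation algebras never have to be enlarged.

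## 1 INTRODUCTION

An agent who enriches her language has to evaluate new propositions. She would like to keep her old degrees of belief, and also the scale on which she measures them. Whether she can depends on the formalism.

• *Real probabilities.* A finitely additive real measure extends to the power set with real values [Horn, Tarski 48].

• *Ranking measures.* The scale can be kept if it is complete and the non-zero values have a non-zero lower bound [Weydert 94, Theorem 3.2].

• *Cumulative measures.* Here a value consists of a rank and a real weight. Every cumulative measure on a set algebra extends to the power set over some larger ranking algebra [Weydert 94, Theorem 4.2].

The last result supports Weydert's thesis that cumulative measures remove measurability constraints. He remarks that the ranking algebra cannot always be kept, but gives no example and no estimate. One might hope that countably many new ranks would do, or that real ranks would accommodate everything which starts with integer ranks.

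We show that no such improvement is possible. A measure on the subsets of $\kappa$ worlds trivially has at most $2^\kappa$ ranks, and this many can be forced by adding one proposition to a measure with two ranks. There is also a gap: a measure with fewer than $\mathfrak c$ ranks needs either no new rank or at least $\mathfrak c$ of them.

The closest earlier lower bounds that we know are those of [Pruss 13] and [Li 26]. They count the *values* of *strictly monotone* set functions. Cumulative measures are in general not strictly monotone, and a single rank already holds $\mathfrak c$ values, so different arguments are needed.

We proceed in five steps. First, we define ranks for general valuation algebras. Next, we isolate the obstruction to free extensions and show that it generates continuum many ranks. We then solve the case of fair lotteries, and after that determine all possible costs for measures with few ranks. Finally, we draw the consequences for the choice of a belief scale.

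## 2 RANKS

We use the framework of [Weydert 94] in ordinary arithmetical notation. A *valuation algebra* is a commutative semiring $(V,+,\cdot,0,1)$, with $0\ne1$ and $0$ absorptive, together with a linear order such that:

- $v\le v'$ implies $v+w\le v'+w$, and $v<v'$, $w\neq0$ imply $vw<v'w$ (*monotony*);
- if $v\le v'$, there are $w,w'$ with $v+w=v'$ and $v'w'=v$ (*accessibility*).

It follows that $0$ is the least element. A *quasi-measure* on a set algebra $\mathcal B$ over $S$ is a finitely additive map $R:\mathcal B\to V$ with $R(\emptyset)=0$ and $R(S)=1$. It is *regular* if only $\emptyset$ has value $0$. An *extension* of $R$ is a quasi-measure which agrees with $R$ on $\mathcal B$, is defined on a larger set algebra over $S$, and takes values in a valuation algebra containing $V$ as a substructure.

If $1+1=1$, addition is the maximum and we are in the ranking case. Otherwise we call $V$ and its quasi-measures *counting*. Then $1<2<4<\dots$ by monotony, so the positive integers are distinct in $V$. They are invertible by accessibility. Hence $V$ contains the non-negative rationals.

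**Definition 2.1** Let $V$ be counting. Put $v\preceq w$ iff $v\le kw$ for some positive integer $k$, and let $\operatorname{rk}v$ be the class of $v$ in this total preorder. The *ranks* are the classes of non-zero elements; $\operatorname{rk}0$ lies below all of them. $V$ is *mixed* iff it has more than one rank. For a quasi-measure $R$ we write $\rho(A)=\operatorname{rk}R(A)$. The *ranks of $R$* are the ranks which $\rho$ attains.

A mixed algebra contains some $\varepsilon>0$ with $\operatorname{rk}\varepsilon<\operatorname{rk}1$, because elements above $1$ are invertible. The non-negative half of an ordered field is counting, and its ranks are the Archimedean classes.

For an ordered commutative group $G$, the *cumulative algebra* $H(G)$ consists of $0$ and the pairs $(g,x)$ with $g\le0$ in $G$ and $x>0$ real. It is ordered lexicographically. Its operations are $(g,x)(g',x')=(g+g',xx')$ and
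$$(g,x)+(g,x')=(g,x+x'),\qquad (g,x)+(g',x')=(g,x)\quad\text{if } g'<g .$$
The rank of $(g,x)$ can be identified with $g$, and a positive real $x$ with $(0,x)$. A *cumulative measure* is an $H(G)$-valued quasi-measure. Products of ordered groups will always be ordered lexicographically, with $G$ identified with the first factor.

**Definition 2.2** The *cost* of a cumulative measure $R$ is the least cardinal $\lambda$ such that $R$ has a cumulative extension to $\mathcal P(S)$ with just $\lambda$ ranks which are not ranks of $R$.

We shall use the following passage from fields to cumulative values. Let $K\supseteq\mathbb R$ be an ordered field and $\Gamma$ its group of ranks, written additively. Choose $t_\gamma>0$ of rank $\gamma$, with $t_0=1$. For $x>0$, let $\operatorname{lc}x$ be the standard part of $x/t_{\operatorname{rk}x}$. The *leading term* map $x\mapsto(\operatorname{rk}x,\operatorname{lc}x)$ turns field addition into cumulative addition.

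This yields a proof of Weydert's extension theorem, and so shows that the cost is defined. The technique is that of [Krauss 68] and [McGee 94]. For each finite subalgebra of $\mathcal B$, concentrate the value of each atom on one of its points. This gives a cumulative measure on $\mathcal P(S)$. Take the ultraproduct of these measures along an ultrafilter which contains, for each $A\in\mathcal B$, the set of subalgebras containing $A$. It is additive and extends $R$. Its non-zero values are pairs $(g,x)\in{}^*G\times{}^*\mathbb R$, and we replace these by $((g,\operatorname{rk}x),\operatorname{lc}x)$.

All our lower bounds rest on four elementary facts.

**Lemma 2.1** Let $R$ be a counting quasi-measure.

1. $\rho(A\cup B)=\max\{\rho(A),\rho(B)\}$.
2. (*Trimming*) If $A'\subseteq A$ and $\rho(A\setminus A')<\rho(A)$, then $\rho(A')=\rho(A)$ and $R(A)\le2R(A')$.
3. (*Overflow*) If $u>0$ and $R(A)\ge ku$ for all $k$, then $\rho(A)>\operatorname{rk}u$. This applies if $A$ contains infinitely many disjoint events of value at least $u$.
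4. (*Pigeonhole*) Let $\nu$ be an infinite cardinal. Given more than $\nu$ events of non-zero value which fall into at most $\nu$ ranks, there is $u>0$ such that more than $\nu$ of them have rank $\operatorname{rk}u$ and value at least $2u$.

**Proof:**

1. $R$ is monotone and subadditive, and $v+w\le2\max\{v,w\}$.
2. By 1, $\rho(A')=\rho(A)$. So $R(A\setminus A')<R(A')$, and we add $R(A')$ to both sides.
3. Otherwise $R(A)\le ku<(k+1)u\le R(A)$ for some $k$.
4. Fix a value $w_r$ in each rank $r$ involved. An event of rank $r$ has value at least $2w_r/k$ for some $k$, and there are at most $\nu$ pairs $(r,k)$. ∎

A family of infinite sets is *almost disjoint* if its members have pairwise finite intersections. Every infinite set $I$ carries an almost disjoint family of $|I|^{\aleph_0}$ countable sets: identify $I$ with the tree $I^{<\omega}$ and take the branches.

## 3 LADDERS

Extension becomes difficult when infinitely many alternatives refuse to get smaller.

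**Definition 3.1** A *ladder* is a sequence $(B_i)_{i<\omega}$ of disjoint events, its *rungs*, with $0<R(B_0)\le R(B_1)\le\dots$

**Definition 3.2** A cumulative measure $R$ is *lexicographic* iff there are a strictly descending transfinite sequence $(g_\alpha)$ of ranks and finite, finitely additive real measures $m_\alpha$ such that $R(A)=(g_\alpha,m_\alpha(A))$ for the first $\alpha$ with $m_\alpha(A)>0$, and $R(A)=0$ if there is none.

We begin with the easy half of the dichotomy.

**Theorem 3.1** A cumulative measure without ladders is lexicographic and has cost $0$.

**Proof:** If $\rho(A_0)<\rho(A_1)<\dots$ were ranks, the sets $A_i\setminus\bigcup_{j<i}A_j$ would form a ladder. So the ranks of $R$ can be listed in a descending transfinite sequence $(g_\alpha)$.

On the ideal $I_\alpha=\{A:\rho(A)\le g_\alpha\}$, let $l_\alpha(A)$ be the real component of $R(A)$ if $\rho(A)=g_\alpha$, and $0$ otherwise. This function is additive. It is also bounded. Otherwise we could choose $A_i\in I_\alpha$ with $l_\alpha(A_i)\ge2l_\alpha(\bigcup_{j<i}A_j)+1$, and the same differences would form a ladder. Hence
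$$m_\alpha(A)=\sup\{l_\alpha(C): C\subseteq A,\ C\in I_\alpha\}$$
is a finite, finitely additive measure on $\mathcal B$ which agrees with $l_\alpha$ on $I_\alpha$. These measures satisfy Definition 3.2. Extend each of them to $\mathcal P(S)$ by [Horn, Tarski 48]. The formula of Definition 3.2 then defines an additive extension of $R$ with the same ranks. ∎

Now let $R$ be a counting quasi-measure on a $\sigma$-algebra. Only finite additivity is assumed. For a ladder $(B_i)$, write $B_M=\bigcup_{i\in M}B_i$. Overflow gives
$$\rho(B_M)>\rho(B_i)\qquad\text{for every infinite }M\subseteq\omega\text{ and every }i. \tag{1}$$
So trimming applies whenever we delete finitely many indices from an infinite $M$. In particular, $\rho(B_M)\le\rho(B_N)$ if $M$ is infinite and $M\setminus N$ is finite.

The key observation is that too many coincidences of rank produce a new ladder higher up.

**Lemma 3.2** Let $\mathcal A$ be an uncountable almost disjoint family on $\omega$ with $\rho(B_M)=r$ for all $M\in\mathcal A$. Then there are disjoint infinite sets $N_j\subseteq\bigcup\mathcal A$ such that $(B_{N_j})_{j<\omega}$ is a ladder whose rungs all have rank $r$.

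**Proof:** By the pigeonhole principle, there are $u$ of rank $r$ and distinct $M_0,M_1,\ldots\in\mathcal A$ with $R(B_{M_k})\ge2u$. Put $M'_k=M_k\setminus\bigcup_{j<k}M_j$. By trimming, $B_{M'_k}$ has rank $r$ and value at least $u$.

Let $N_0=M'_0$. If $N_j$ is a finite union of sets $M'_k$, then $R(B_{N_j})\le lu$ for some $l$. Let $N_{j+1}$ be the union of the next $l$ unused sets $M'_k$. ∎

**Theorem 3.3** Let $R$ be a counting quasi-measure on a $\sigma$-algebra, with a ladder $(B_i)$.

1. $R$ has at least $\mathfrak c$ ranks.
2. $R$ has a strictly descending $\omega_1$-sequence of ranks above $\rho(B_0)$.

**Proof:** 1. Suppose that $R$ has fewer than $\mathfrak c$ ranks. For any ladder $\mathbf B=(B_i)$, consider the interval of ranks
$$J(\mathbf B)=\{r:\ \rho(B_i)<r\le\rho(\textstyle\bigcup_jB_j)\text{ for all }i\}.$$
By (1), it contains $\rho(B_M)$ for every infinite $M$.

In an almost disjoint family of size $\mathfrak c$, uncountably many members $M$ must give $B_M$ the same rank $r$. Apply Lemma 3.2. Let $\mathbf B^0=(B_i)_{i\in N_0}$ and $\mathbf B^1=(B_{N_j})_{j<\omega}$. Both are ladders inside the union of $\mathbf B$, and they have these properties:

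- $r\in J(\mathbf B)$, and $J(\mathbf B^0),J(\mathbf B^1)\subseteq J(\mathbf B)$. For $\mathbf B^0$ this uses that $N_0$ is unbounded in $\omega$.
- The union of $\mathbf B^0$ has rank $r$.
- All rungs of $\mathbf B^1$ have rank $r$, so $J(\mathbf B^1)$ lies strictly above $r$.

Iterating, we obtain for every finite binary string $s$ a ladder $\mathbf B^s$, with union $U_s$, interval $J_s$ and splitting rank $r_s$.

For an infinite binary sequence $x$, let $X_m$ be the first rung of $\mathbf B^{x|m}$, and put $E_x=\bigcup_mX_m$. Fix $n$. For $m\ge n$ we have $X_m\subseteq U_{x|n}$. For $m<n$ we have $\rho(X_m)<\rho(U_{x|n})$, because $\rho(U_{x|n})\in J_{x|n}\subseteq J_{x|m}$. Therefore
$$\rho(E_x)\le\rho(U_{x|n})\quad\text{for all }n.$$
Moreover, if $x(m)=1$, then $\rho(E_x)\ge\rho(X_{m+1})=r_{x|m}$.

Take two distinct sequences $x,y$ with infinitely many ones. Say $x$ extends $s0$ and $y$ extends $s1$. Choose $m>|s|$ with $y(m)=1$. Since $r_{y|m}\in J_{y|m}\subseteq J_{s1}$,
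$$\rho(E_x)\le\rho(U_{s0})=r_s<r_{y|m}\le\rho(E_y).$$
So there are $\mathfrak c$ distinct ranks, a contradiction.

2\. Every infinite $M\subseteq\omega$ has an infinite subset $M'$ with $\rho(B_{M'})<\rho(B_M)$. Otherwise Lemma 3.2, applied to an uncountable almost disjoint family on $M$, would give a ladder inside $B_M$ whose rungs have rank $\rho(B_M)$. This contradicts (1) for the new ladder.

Now choose infinite sets $M_\alpha$, $\alpha<\omega_1$, decreasing modulo finite sets. At stage $\alpha$, diagonalize to get an infinite set almost contained in the countably many earlier ones, and shrink it as above. The ranks $\rho(B_{M_\alpha})$ strictly descend, and they exceed $\rho(B_0)$ by (1). ∎

**Corollary 3.4** An $H(G)$-valued measure on a $\sigma$-algebra is lexicographic if it has fewer than $\mathfrak c$ ranks, or if $G$ is a subgroup of $\mathbb R$.

**Proof:** $\mathbb R$ contains no descending $\omega_1$-sequence. In both cases, Theorem 3.3 excludes ladders, and Theorem 3.1 applies. ∎

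Hierarchies of measures have a long history in the theory of conditional probability. Representations like that in Theorem 3.1 go back to [Rényi 56] and [Krauss 68]. Spohn [86] proved that *countably additive* Popper measures come from well-ordered families of probabilities. Armstrong [89] showed that an unbounded layer rules out countable additivity. Halpern [10, Examples 3.3 and 3.4] gives two finitely additive Popper measures without a lexicographic representation, the first due to Stalnaker. In both, the singletons form a ladder.

Those examples live on the finite-cofinite algebra. Corollary 3.4 says that on a $\sigma$-algebra a small set of ranks forces a lexicographic form without any countable additivity. There is an analogy with the theorem of [Diestel, Faires 74] that a bounded vector measure on a $\sigma$-algebra is strongly additive unless its range space contains $\ell_\infty$.

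## 4 FAIR LOTTERIES

Weydert's main infinitary example gives the same non-zero value to infinitely many exclusive hypotheses. We now find out what it takes to evaluate all their disjunctions.

**Definition 4.1** A *fair lottery* on an infinite cardinal $\kappa$ is a counting quasi-measure on $\mathcal P(\kappa)$ whose singletons have a common non-zero value. It is *well-founded* iff it has no infinite ascending sequence of ranks.

Fix a non-trivial group $G$ and $a<0$ in $G$. Let $L_\kappa$ be the cumulative measure on the finite and cofinite subsets of $\kappa$ which gives $(a,|A|)$ to non-empty finite sets $A$ and $1$ to cofinite sets. Its extensions to $\mathcal P(\kappa)$ are fair lotteries.

To get beyond the continuum, we use sequences which increase modulo events of low rank.

**Lemma 4.1** Let $R$ be a counting quasi-measure, $\lambda$ an uncountable cardinal and $b$ a rank. Suppose there are events $X_\alpha$ such that, for all $\alpha<\beta<\lambda$,
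$$\rho(X_\alpha\setminus X_\beta)\le b<\rho(X_{\alpha+\omega}\setminus X_\alpha).$$
Then $R$ has at least $\lambda$ ranks.

**Proof:** Suppose that $R$ has at most $\nu$ ranks, where $\aleph_0\le\nu<\lambda$, and let $\theta=\nu^+$. For $\alpha<\beta<\theta$, put $d(\alpha,\beta)=\max\{b,\rho(X_\beta\setminus X_\alpha)\}$. If $\alpha\le\alpha'<\beta'\le\beta$, then $d(\alpha',\beta')\le d(\alpha,\beta)$, because
$$X_{\beta'}\setminus X_{\alpha'}\subseteq(X_\beta\setminus X_\alpha)\cup(X_{\beta'}\setminus X_\beta)\cup(X_\alpha\setminus X_{\alpha'}).$$
A monotone $\theta$-sequence with at most $\nu$ values is eventually constant. So $d(\alpha,\cdot)$ has an eventual value, which is its maximum and exceeds $b$. This value is non-increasing in $\alpha$. Hence it equals some fixed $r>b$ for all $\alpha\ge\alpha_0$.

Choose recursively ordinals $\alpha_0<\beta_0<\dots<\alpha_\xi<\beta_\xi<\dots$ below $\theta$, for $\xi<\omega_1$, such that $D_\xi=X_{\beta_\xi}\setminus X_{\alpha_\xi}$ has rank $r$. By the pigeonhole principle, there are $u$ of rank $r$ and $\xi_0<\xi_1<\dots$ with $R(D_{\xi_k})\ge2u$ for all $k<\omega$. Take $\beta<\theta$ above all $\beta_{\xi_k}$, and put $D=X_\beta\setminus X_{\alpha_0}$. Then $\rho(D)\le r$.

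The sets $D_{\xi_k}\setminus D$ have rank at most $b$, by the inclusion displayed above. So have the sets $D_{\xi_j}\cap D_{\xi_k}$ for $j<k$, since they lie in $X_{\beta_{\xi_j}}\setminus X_{\alpha_{\xi_k}}$. By trimming, the disjoint sets $(D\cap D_{\xi_k})\setminus\bigcup_{j<k}D_{\xi_j}$ have value at least $u$. Overflow gives $\rho(D)>r$, a contradiction. ∎

**Theorem 4.2** Every fair lottery on $\kappa$ has at least $\max(\kappa,\mathfrak c)$ ranks. Some cumulative extension of $L_\kappa$ attains this bound, so $L_\kappa$ has cost $\max(\kappa,\mathfrak c)$.

**Proof:** The first $\omega$ singletons form a ladder, which gives $\mathfrak c$ ranks. For uncountable $\kappa$, Lemma 4.1 applies to $X_\alpha=\{\xi:\xi<\alpha\}$, with $b$ the rank of the singletons. This gives $\kappa$ ranks.

For the upper bound, we rank an infinite set first by the point where it becomes infinite, and then by its growth below that point. Let $K$ be an ultrapower of $\mathbb R$ by a non-principal ultrafilter on the positive integers. Its rank group $\Gamma$ has at most $\mathfrak c$ elements. Let $F$ be an ordered commutative group with a strictly descending sequence $(f_\delta)_{\omega\le\delta\le\kappa}$, where $f_\omega\le0$. A lexicographically ordered free commutative group will do. Put $G^*=G\times F\times\Gamma$.

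For each $\delta\le\kappa$ of cofinality $\omega$, fix an increasing cofinal sequence $\delta[n]$, with $\omega[n]=n$. For infinite $X\subseteq\kappa$, let $\delta(X)$ be the least $\delta$ such that $X\cap\delta$ is infinite. It has cofinality $\omega$. For finite $X$, put $\delta(X)=\infty$. If $\delta\le\delta(X)$, let $N_\delta(X)\in K$ be the class of the sequence $|X\cap\delta[n]|/n$. Define $L^*(\emptyset)=0$ and
$$L^*(X)=\begin{cases}\big((a,0,0),\,|X|\big)&\text{for finite }X\neq\emptyset,\\[2pt] \big((0,f_\delta,\operatorname{rk}N_\delta(X)),\,\operatorname{lc}N_\delta(X)\big)&\text{for }\delta=\delta(X)<\infty.\end{cases}$$
Since $N_\omega(X)\le1$, and $f_\delta<0$ for $\delta>\omega$, these values lie in $H(G^*)$. They have at most $\kappa\cdot\mathfrak c$ ranks.

To check additivity, let $X,Y$ be disjoint with $\delta=\delta(X)\le\delta(Y)$. Then $\delta(X\cup Y)=\delta$. The case $\delta=\infty$ is clear. Otherwise $N_\delta(X\cup Y)=N_\delta(X)+N_\delta(Y)$, and there are two cases.

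- If $\delta(Y)=\delta$, we use the additivity of leading terms.
- If $\delta(Y)>\delta$, then $|Y\cap\delta[n]|$ is bounded while $|X\cap\delta[n]|\to\infty$. So $L^*(X\cup Y)=L^*(X)$. This equals $L^*(X)+L^*(Y)$, because $L^*(Y)$ has lower rank.

With $f_\omega=0$, all cofinite sets get the value $1$, and $L^*$ extends $L_\kappa$. ∎

For later use, note that with $f_\omega<0$ the map $L^*$ is still additive, and all its values have rank below $\operatorname{rk}1$.

Weydert objects to the well-founded rankings of [Boutilier 93] as an unnatural restriction. For lotteries, the price of well-foundedness can be computed.

**Theorem 4.3** Every well-founded fair lottery on $\kappa$ has at least $\kappa^{\aleph_0}$ ranks. Some well-founded cumulative extension of $L_\kappa$ attains this bound.

**Proof:** Suppose a fair lottery has $\nu<\kappa^{\aleph_0}$ ranks. We know that $\nu\ge\mathfrak c$. Call a rank $r$ *wide* if there are a value $u$ of rank $r$ and disjoint events $(B_i)_{i\in I}$, all of rank $r$ and value at least $u$, with $|I|^{\aleph_0}>\nu$. The rank of the singletons is wide. We show that above each wide rank $r$ there is another, so that the lottery is not well-founded.

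Take an almost disjoint family of $|I|^{\aleph_0}$ countable subsets of $I$. By the pigeonhole principle, there are a value $u'$, of rank $r'$ say, and a subfamily $\mathcal A$ with $|\mathcal A|>\nu$, such that $\rho(B_M)=r'$ and $R(B_M)\ge2u'$ for $M\in\mathcal A$. By overflow, $r'>r$.

Choose $M_\xi\in\mathcal A$ by transfinite recursion, for as long as possible, such that $M_\xi\cap\bigcup_{\eta<\xi}M_\eta$ is finite. Let $T$ be the union of the chosen sets. When the recursion stops, each member of $\mathcal A$ has infinite intersection with $T$. These intersections are distinct, by almost disjointness. Hence $|T|^{\aleph_0}\ge|\mathcal A|>\nu\ge\mathfrak c$. Thus $T$ is uncountable, and at least $|T|$ sets have been chosen.

Put $M'_\xi=M_\xi\setminus\bigcup_{\eta<\xi}M_\eta$. The events $B_{M'_\xi}$ are disjoint. By trimming, they have rank $r'$ and value at least $u'$. So $r'$ is wide.

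For the upper bound, list the countably infinite subsets of $\kappa$ as $C_\alpha$, $\alpha<\kappa^{\aleph_0}$. Choose non-principal ultrafilters $\mathcal U_\alpha$ on $\kappa$ with $C_\alpha\in\mathcal U_\alpha$. In a group $G\times F$, take a strictly descending sequence $(g_\alpha)$ above $a$, with $g_0=0$. Give each infinite set $X$ the value $(g_\alpha,1)$, for the first $\alpha$ with $X\in\mathcal U_\alpha$, and keep $L_\kappa$ on finite sets. This is additive, since a disjoint union belongs to an ultrafilter iff exactly one of its two parts does. ∎

The difference can be exponential. For $\kappa=\beth_\omega$, a fair lottery needs only $\kappa$ ranks, but a well-founded one needs $\kappa^{\aleph_0}=2^\kappa$.

Fair lotteries with values in large hyperreal fields are constructed in [Benci, Horsten, Wenmackers 13]. The non-well-foundedness of their orders of magnitude is discussed in [Brickhill, Horsten 18]. Our lower bounds apply to every such construction. For instance, by Theorem 3.3, no ordered field whose rank group embeds in $\mathbb R$, such as the Levi-Civita field, carries a fair lottery on $\omega$.

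## 5 EXTENSION COSTS

Lotteries are not the worst case. We now build a measure which conceals a sequence of length $2^\kappa$ as in Lemma 4.1. One further proposition suffices to expose it. To make this work in every mixed algebra, we first need to subtract infinitesimals.

**Lemma 5.1** Let $V$ be mixed, with $\varepsilon>0$ and $\operatorname{rk}\varepsilon<\operatorname{rk}1$. Let $Q$ be the additive monoid of pairs $(p,q)\in\mathbb Q^2$ with $p>0$, or with $p=0$ and $q\ge0$. There is an additive map $\varphi:Q\to V$ such that $\varphi(p,q)=p+q\varepsilon$ for $q\ge0$, and $\operatorname{rk}\varphi(p,q)=\operatorname{rk}1$ for $p>0$.

**Proof:** We first prove a cancellation law: if $z\le c\le c'$ and $c+z=c'+z$, then $c=c'$. Write $c'=c+d$ and $w=c+z$, so that $w+d=w$. Since $w\le2c$, we can write $2c=w+y$. Then $2c'=w+d+d+y=2c$, and so $c'=c$.

For $q<0$, use accessibility to choose $\varphi(p,q)$ with $\varphi(p,q)+|q|\varepsilon=p$. This value has rank $\operatorname{rk}1$. For all $(p,q)\in Q$ and $k\ge|q|$, we now have
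$$\varphi(p,q)+k\varepsilon=p+(q+k)\varepsilon .$$
So $\varphi(p,q)+\varphi(p',q')$ and $\varphi(p+p',q+q')$ become equal when we add $2k\varepsilon$ for large $k$. If $p+p'>0$, both exceed $2k\varepsilon$, and we may cancel. If $p=p'=0$, additivity is clear. ∎

**Theorem 5.2** Let $V$ be a mixed valuation algebra, $\kappa$ an infinite cardinal and $\mathfrak c\le\lambda\le2^\kappa$. There are a set $S$ of size $\kappa$, a $V$-valued quasi-measure $R$ on a set algebra over $S$, and a set $P\subseteq S$ with the following properties.

1. $R$ is regular, takes countably many values and has exactly two ranks.
2. Every extension of $R$ which evaluates $P$ has at least $\lambda$ ranks.
3. If $V$ is a cumulative algebra, the cost of $R$ is exactly $\lambda$.

**Proof:** Fix $\varepsilon$ and $\varphi$ as in Lemma 5.1. If $V=H(G)$, take $\varepsilon=(a,1)$ with $a<0$.

By [Hausdorff 36], $\kappa$ has $2^\kappa$ independent subsets, that is, subsets which freely generate a boolean subalgebra of $\mathcal P(\kappa)$. Take $\lambda$ of them, $(Z_\alpha)_{\alpha<\lambda}$, and let $\mathcal F$ be the algebra which they generate. By freeness, $\mathcal F$ carries:

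- the finitely additive probability $\mu$ under which the $Z_\alpha$ are independent of probability $1/2$, which is rational-valued and positive on non-empty sets;
- a boolean homomorphism $h:\mathcal F\to\mathcal P(\lambda)$ with $h(Z_\alpha)=\{\xi:\xi<\alpha\}$.

Let $\mathcal I$ be the ideal of those $A\in\mathcal F$ for which $h(A)$ is finite. On $\mathcal I$, the function $m(A)=|h(A)|+\mu(A)$ is additive.

Let $S$ consist of two disjoint copies of $\kappa$, and write its subsets as pairs $\langle A,A'\rangle$. Our event algebra is
$$\mathcal B=\{\langle A,A'\rangle:\ A,A'\in\mathcal F,\ A\triangle A'\in\mathcal I\}.$$
Put
$$q\langle A,A'\rangle=m(A'\setminus A)-m(A\setminus A'),\qquad R\langle A,A'\rangle=\varphi\big(\mu(A),\,q\langle A,A'\rangle\big).$$
If $\mu(A)=0$, then $A=\emptyset$ and $q\langle A,A'\rangle=m(A')\ge0$, so $R$ is well defined. For any $E\in\mathcal I$ containing $A\triangle A'$, we have $q\langle A,A'\rangle=m(A'\cap E)-m(A\cap E)$. One $E$ can be chosen for two disjoint events and their union, so $q$ is additive. Hence $R$ is additive, and $R(S)=\varphi(1,0)=1$.

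1\. If $A\ne\emptyset$, then $R\langle A,A'\rangle$ has rank $\operatorname{rk}1$. If $A=\emptyset\neq A'$, it equals $m(A')\varepsilon$ and has rank $\operatorname{rk}\varepsilon$. The second case occurs, since $Z_0\in\mathcal I$. All values lie in the countable set $\varphi(Q)$.

2\. Let $P=\langle\emptyset,\kappa\rangle$. An extension which evaluates $P$ also evaluates
$$X_\alpha=P\cap\langle Z_\alpha,Z_\alpha\rangle=\langle\emptyset,Z_\alpha\rangle .$$
For $\alpha<\beta$ we have $h(Z_\alpha\setminus Z_\beta)=\emptyset$. So $X_\alpha\setminus X_\beta$ belongs to $\mathcal B$ and has rank $\operatorname{rk}\varepsilon$.

On the other hand, $h$ maps $W_k=(Z_{\alpha+\omega}\cap Z_{\alpha+k})\setminus Z_\alpha$ to a set with $k$ elements. So $\langle\emptyset,W_k\rangle$ belongs to $\mathcal B$ and has value at least $k\varepsilon$. It is contained in $X_{\alpha+\omega}\setminus X_\alpha$, whose rank must therefore exceed $\operatorname{rk}\varepsilon$. Lemma 4.1, with $b=\operatorname{rk}\varepsilon$, gives $\lambda$ ranks.

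3\. Extend $\mu$ to a finitely additive probability $\bar\mu$ on $\mathcal P(\kappa)$. For each $\xi<\lambda$, extend the ultrafilter $\{A\in\mathcal F:\xi\in h(A)\}$ to an ultrafilter $\mathcal U_\xi$ on $\kappa$. Then $\bar h(Y)=\{\xi:Y\in\mathcal U_\xi\}$ is a homomorphism which extends $h$.

Let $L^*$ be the additive map on $\mathcal P(\lambda)$ from the proof of Theorem 4.2, taken with $f_\omega<0$. Define
$$R^*\langle Y,Y'\rangle=\bar\mu(Y)+L^*(\bar h(Y'))+\bar\mu(Y')\,\varepsilon .$$
This is additive and has at most $\max(\lambda,\mathfrak c)=\lambda$ ranks. Let $\langle A,A'\rangle\in\mathcal B$. If $A\neq\emptyset$, both $R$ and $R^*$ give it the value $\mu(A)$, since lower ranks are absorbed. If $A=\emptyset$, both give it $(|h(A')|+\mu(A'))\varepsilon$. So $R^*$ extends $R$. ∎

We can now state our main result.

**Theorem 5.3** Let $G$ be non-trivial and $\kappa$ infinite. Consider the $H(G)$-valued measures with fewer than $\mathfrak c$ ranks, on set algebras over a set of size $\kappa$. Their costs are exactly
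$$0\qquad\text{and}\qquad\text{the cardinals }\lambda\text{ with }\ \mathfrak c\le\lambda\le2^\kappa .$$
The cost of such a measure is $0$ iff it has no ladder. Each possible cost is attained by a regular measure with two ranks.

**Proof:** Without a ladder, the cost is $0$ by Theorem 3.1. A ladder persists in every extension. By Theorem 3.3, an extension to the power set then has at least $\mathfrak c$ ranks, and hence at least $\mathfrak c$ new ones. No extension has more than $2^\kappa$ ranks. Theorem 5.2 realizes each $\lambda$ in between. A measure with two atoms, of values $1$ and $(a,1)$, realizes $0$. ∎

Let us compare this with the known cardinality arguments. Pruss [13] showed that any fixed totally ordered range is too small for a strictly monotone probability on the subsets of some large set. The use of a long chain in Lemma 4.1 is in the same spirit. Li [26] bounds the number of values of a strictly monotone function on $\mathcal P(\kappa)$ from below in terms of $\operatorname{ded}\kappa$, the supremum of the sizes of chains in $\mathcal P(\kappa)$. This reaches $2^\kappa$ when $\operatorname{ded}\kappa=2^\kappa$.

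For cumulative measures that bound fails: if $\kappa\ge\mathfrak c$, the lottery of Theorem 4.2 is regular and has only $\kappa<\operatorname{ded}\kappa$ values. Theorem 5.2 nevertheless forces $2^\kappa$ *ranks*, without strict monotonicity and without assumptions on cardinal arithmetic. It concerns the extensions of a specified measure, so it does not settle Li's question about arbitrary strictly monotone functions when $\operatorname{ded}\kappa<2^\kappa$.

## 6 BELIEF SCALES

We return to the agent who wants to keep her scale. Call $V$ *self-sufficient* iff every $V$-valued quasi-measure on a set algebra has a $V$-valued extension to the power set. This concerns quasi-measures only; Weydert's additional coherence condition for ranking measures is not imposed. If $1+1=1$, the interval $[0,1]$ of $V$ is a ranking algebra $\mathcal V(G)$, the non-positive half of an ordered commutative group $G$ with a least element added [Weydert 94, Theorem 2.3 and Section 3].

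**Theorem 6.1** $V$ is self-sufficient iff either $V\cong\mathbb R_{\ge0}$, or $1+1=1$ and the interval $[0,1]$ of $V$ is isomorphic to $\{0,1\}$, $\mathcal V(\mathbb Z)$ or $\mathcal V(\mathbb R)$.

**Proof:** *Mixed algebras.* These are excluded by Theorem 5.2, with $\lambda=2^\kappa>|V|$.

*Counting algebras with one rank.* Put $s(v)=\sup\{q\in\mathbb Q_{\ge0}:q\le v\}$. This real number is finite, and it is positive for $v>0$. Squeezing between rationals shows that $s$ preserves sums and products. By additive accessibility, $s$ is strictly increasing. So we may assume $\mathbb Q_{\ge0}\subseteq V\subseteq\mathbb R_{\ge0}$.

Consider length on the algebra generated by the rational intervals $[p,q)\subseteq[0,1)$. A $V$-valued extension must give $[0,x)$ the value $x$, for every real $x\in[0,1]$. So self-sufficiency implies $V=\mathbb R_{\ge0}$. The converse is the theorem of [Horn, Tarski 48].

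*Algebras with $1+1=1$.* If the chain $[0,1]$ of $V$ is complete, then $R^*(X)=\inf\{R(A):X\subseteq A\in\mathcal B\}$ extends $R$ and turns unions into maxima. This is the construction of [Weydert 94, Theorem 3.2].

If the chain is not complete, it splits into a non-empty lower part $L$ without a greatest element and a non-empty upper part without a least element. Take $S=[0,1]$ and the algebra generated by the intervals $[0,v]$. Its non-empty members have maxima, and $R(A)=\max A$, $R(\emptyset)=0$ is a quasi-measure. By monotonicity, no element of $V$ can serve as the value of $L$.

Finally, $\mathcal V(G)$ is complete iff $G$ is conditionally complete. By Hölder's theorem, this means that $G$ is trivial, $\mathbb Z$ or $\mathbb R$. ∎

So the self-sufficient scales are those of classical logic, integer ranks, real ranks and real probability. For cumulative models of belief, two further consequences deserve mention. In Weydert's account, $A$ is plainly believed iff its value is $1$, that is, iff its complement lies below the top rank. The lower the complement, the more entrenched the belief.

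**Countable disjunction:** If the propositions form a $\sigma$-algebra, an agent who gives the same non-zero value to infinitely many exclusive hypotheses has at least $\mathfrak c$ ranks of entrenchment. These cannot be ordered like a set of real numbers (Theorem 3.3).

**Language growth:** An agent with two ranks can be forced to adopt $2^\kappa$ of them by admitting one new proposition while keeping her old values (Theorem 5.2). In particular, no ranking algebra fixed in advance serves for the extensions of all cumulative measures with integer ranks.
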